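\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bc}{\bs{c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{An Exponential Separation Between Online Alternating Minimization
and Noisy Backpropagation on Reversible Random-Feature Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auxiliary-variable methods train a deep network by optimizing its hidden activities and its weights in turn. They were proposed in the hope that they would succeed where depth defeats backpropagation. We prove that this can happen. Our targets are damped reversible residual networks of width $n$ and any polynomial depth $L$, on uniform Boolean inputs. Each block has a known Gaussian inner matrix and an unknown outer matrix, which is arbitrary subject to norm bounds and $O(\log n)$-bit entries. The activation is any normalized nonlinearity of at most linear growth, such as the sign function. Starting from zero and given noiseless labels, a variant of online alternating minimization (AM), run on a polynomially wider student, recovers every unknown weight exactly in $L$ mini-batches and polynomial time, with high probability. In contrast, when the rows of the unknown matrices have random signs, backpropagation with inverse-polynomial relative gradient noise needs $\exp(\Omega(\min\{L/\log n,n\}))/\mathrm{poly}(n)$ gradient queries to improve on the zero predictor by ten percent. This bound holds for every student architecture, initialization and optimizer, and for every smooth coordinatewise loss. AM tolerates the same kind of noise in the averages that it computes.
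\end{abstract}

\section{Introduction}

Backpropagation (backprop) assigns credit to a hidden layer through a product of Jacobians. In a deep network this signal may vanish, explode, or lose its correlation with anything useful \citep{bengio94,balduzzi17}. If the activations are discrete, it is not available at all.

Auxiliary-variable methods avoid the product. They treat the hidden activities as unknowns and alternate between inferring them and fitting each layer to them. Examples include target propagation \citep{lecun86,lee15}, the method of auxiliary coordinates \citep{carreira14} and ADMM training \citep{taylor16}. \citet{choromanska19} gave an online form of alternating minimization (AM). For each mini-batch it makes a forward pass, revises the hidden \emph{codes} in a backward sweep, and refits each layer, in one version from two \emph{co-activation} matrices. They proved a local convergence rate under strong convexity and weak coupling between blocks. Other analyses of block coordinate descent give convergence to critical points \citep{zeng19} or to a global minimum of the training loss on a fixed dataset \citep{akiyama25}. These results leave open the question behind the approach: \emph{can auxiliary variables learn a deep network that backprop cannot?}

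Learning theory has results on each side of this question. Random deep networks with one output are hard for statistical queries, at a rate exponential in the depth \citep{das19,agarwal21}, but these bounds come with no competing efficient algorithm. On the positive side, \citet{arora14} learn sparse random generative networks by removing layers from the observed end, and \citet{ren26} train networks of logarithmic depth layer by layer. \citet{daniely26} reaches polynomial depth with residual blocks whose inner matrices are random and frozen. His learner works from the input upward and uses labels from every level of a hierarchy. Supervision of intermediate states is also known to make hard sequence tasks easy \citep{wies23}. Finally, for shallow models, reusing a batch, changing the loss or alternating between two layers can beat plain SGD \citep{dandi24,lee24,joshi24,tsiolis25}. Those gains come from an implicit transformation of the label, and for a fixed link function they are polynomial in the dimension.

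In this paper we answer the question for reversible residual networks with frozen random inner matrices. The label is the final state of the network. Decoding a hidden state from it by running the blocks backward requires the unknown weights above that state. AM learns these weights from the output downward, so that each layer it learns exposes the next. To our knowledge, this is the first superpolynomial separation between an auxiliary-variable method and backprop that holds for all student architectures. Our contributions are the following.
\begin{itemize}
\item \emph{algorithm:} an online AM scheme for reversible networks. It uses a forward pass, a backward sweep and rounded layerwise least squares, and it never differentiates the activation;
\item \emph{global recovery:} from zero initialization, the scheme finds all $L$ unknown matrices exactly in polynomial time, for any polynomial depth and any fixed-point weights that satisfy two norm bounds (Theorem~\ref{thm:upper});
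\item \emph{lower bound:} on the same networks with random row signs, noisy backprop needs exponentially many gradient queries at depth $n\log n$. No fixed Lipschitz transformation of the labels removes this obstacle. A version with larger noise covers single-sample SGD (Theorem~\ref{thm:lower}).
\end{itemize}
The separation needs known inner matrices, discrete unknown weights and accurate labels. For Lipschitz or sign activations, $O(L+\log n)$ bits per label coordinate suffice. We make no claim about plain fully connected networks or about labels with inverse-polynomial noise. Some noise in the gradients is unavoidable in a lower bound of this generality, because exact single-sample SGD on a specially designed network can emulate any efficient learner \citep{abbe20}.

\section{Alternating Minimization: Unwinding a Reversible Network}

Fix a damping factor $\alpha\in(0,1)$ and an activation $\sigma$, applied entrywise. A network with $L$ blocks has states $\bc^0,\dots,\bc^{L+1}\in\R^n$. Its input is $x=(\bc^0,\bc^1)$, its output is $y=(\bc^L,\bc^{L+1})$, and
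\begin{equation}\label{eq:net}
\bc^{l+1}=\alpha\,\bc^{l-1}+W^l\phi_l(\bc^l),\qquad
\phi_l(\bc)=\sigma\big(G^l\bc/\|\bc\|\big),\qquad l=1,\dots,L .
\end{equation}
If $\bc=0$, we read $\bc/\|\bc\|$ as a fixed unit vector. The matrices $G^l\in\R^{m\times n}$ have independent $N(0,1)$ entries and are given to every learner. We write $G$ for their collection. The matrices $W^l\in\R^{n\times m}$ are the trainable weights. Equation~\eqref{eq:net} is an additive coupling or reversible residual network \citep{dinh15,gomez17}, with normalized branch inputs and with damping as in \citet{sander21}.

Labels come from a \emph{teacher} network that uses only the first $n$ of the $m\ge n$ features in each block. We identify its weights $W_*^l\in\R^{n\times n}$ with the $n\times m$ matrices obtained by appending zero columns. The other $m-n$ rows of $G^l$ are extra random features, which a learner can draw for itself.

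\medskip\noindent{\bf Optimization problem.}
For each sample, clamp the first two states to $x$ and the last two to $y$. The remaining states become auxiliary variables, or codes. The constraints \eqref{eq:net} are replaced by the penalty
\begin{equation}\label{eq:obj}
f(W,\bc)=\operatorname{avg}\sum_{l=1}^{L}\mu_l\,
\big\|\bc^{l+1}-\alpha\,\bc^{l-1}-W^l\phi_l(\bc^l)\big\|^2 ,
\qquad \mu_{l+1}/\mu_l=\mu\ge1,
\end{equation}
where $\operatorname{avg}$ is the average over a mini-batch.

\medskip\noindent{\bf Online Alternating Minimization.}
Algorithm~\ref{alg:am} initializes the codes by a forward pass. It then visits the blocks of \eqref{eq:obj} in the order $W^L,\bc^{L-1},W^{L-1},\bc^{L-2},\dots$, going one layer deeper with each new mini-batch.

\begin{algorithm}[ht]
\caption{Online AM for a reversible network}\label{alg:am}
\begin{algorithmic}[1]
\REQUIRE stream of samples $(x,y)$; $G$; $\alpha$; grid spacing $\Delta$; mini-batch size $b$
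\STATE $W^1,\dots,W^L\gets0$
\FOR{$t=1$ to $L$}
\STATE Draw $b$ fresh samples. For each, set $(\bc^0,\bc^1)\gets x$ and $(\bc^L,\bc^{L+1})\gets y$
\STATE Compute $\bc^2,\dots,\bc^{L-1}$ from \eqref{eq:net} \hfill\% forward pass
\FOR{$l=L$ down to $L-t+1$}
\STATE $\bs a\gets\phi_l(\bc^l)$, \ $A\gets\operatorname{avg}\,\bs a\bs a^T$, \ $B\gets\operatorname{avg}\,(\bc^{l+1}-\alpha\,\bc^{l-1})\bs a^T$ \hfill\% co-activations
\STATE $W^l\gets BA^{-1}$, rounded entrywise to $\Delta\mathbb Z$ \hfill\% weight step
\STATE If $l\ge3$, set $\bc^{l-1}\gets(\bc^{l+1}-W^l\bs a)/\alpha$ \hfill\% code step
\ENDFOR
\ENDFOR
\STATE \textbf{return} $W^1,\dots,W^L$
\end{algorithmic}
\end{algorithm}

\noindent{\bf Activation propagation.}
The code $\bc^{l-1}$ occurs in three terms of \eqref{eq:obj}. Line~8 sets the heaviest of them to zero, which is block minimization in the limit $\mu\to\infty$. It is also a step of target propagation with an exact inverse. Theorem~\ref{thm:upper} covers large finite $\mu$ as well.

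\medskip\noindent{\bf Weights Update Step.}
The matrix $BA^{-1}$ minimizes \eqref{eq:obj} over $W^l$ when everything else is fixed. Suppose that the layers above $l$ are already correct. Then $\bc^{l+1}$ and $\bc^l$ are the teacher's states, but $\bc^{l-1}$ still comes from an untrained forward pass. Its error is of order one per coordinate and is correlated with the features. The regression is therefore biased, even with infinitely many samples.

The main step of our analysis shows that this bias is spread over the features, so that no coefficient moves by more than $\mathrm{polylog}(n)/\sqrt m$. Rounding then removes it. Exactness matters here, because line~8 would amplify any remaining error geometrically with depth.

\section{Theoretical analysis}

\noindent{\bf Setting.}
Inputs are uniform on $\{\pm1\}^{2n}$. We fix $\alpha$, $\sigma$ and a constant $K\ge2$, and take $n$ sufficiently large in terms of them. The letters $c,C$ denote positive constants that depend only on $\alpha,\sigma,K$ and may change from line to line. For matrices, $\|\cdot\|$ is the operator norm.

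\begin{remark}
Algorithm~\ref{alg:am} follows the memory-based scheme of \citet{choromanska19}, with these changes: i) the output is clamped and the penalty weights increase toward it; ii) weight and code steps are interleaved, and layers are released one at a time; iii) the co-activation matrices use only the current mini-batch; iv) the weights are rounded. Our guarantees concern this variant.
\end{remark}

\begin{assumption}[Activation]\label{as:act}
The function $\sigma$ is measurable, is not almost everywhere linear, and satisfies $|\sigma(z)|\le K(1+|z|)$. For $Z\sim N(0,1)$, $\E\sigma(Z)=0$ and $\E\sigma(Z)^2=1$.
\end{assumption}

\begin{assumption}[Teacher]\label{as:teacher}
We have $3\le L\le n^K$ and $n^{-K}\le\Delta\le1$. The matrices $W_*^l\in(\Delta\mathbb Z)^{n\times n}$ are chosen independently of $G$, with $\|W_*^l\|\le K$ and $\|W_*^l\|_F^2\ge n/K^2$.
\end{assumption}

The sign function satisfies Assumption~\ref{as:act}, and so do $\tanh$ and ReLU after centering and scaling. For suitable $K$, Assumption~\ref{as:teacher} holds with high probability for random $\pm n^{-1/2}$ weights, and for $N(0,1/n)$ weights rounded to a grid with $n^{-K}\le\Delta\le n^{-1/2}$.

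\medskip\noindent{\bf Global guarantees for AM.}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:act} and~\ref{as:teacher} there is a constant $C_0$ with the following property. Let $m=\max\{n,\lceil\Delta^{-2}(\log n)^{C_0}\rceil\}$ and $m^5\le b\le m^6$. For every teacher, with probability at least $1-1/n$ over $G$ and the samples:
\begin{itemize}
\item[(a)] Algorithm~\ref{alg:am} returns $W^l=W_*^l$ for all $l$. This remains true if every $A$ and $B$ in line~6 is perturbed arbitrarily by a matrix of norm at most $1/m$.
\item[(b)] If $\sigma$ is Lipschitz or is the sign function, recovery also holds when the labels and the code steps have errors of norm at most $C^{-L}n^{-C}$. In particular, for $\mu\ge C^Ln^C$, line~8 may be replaced by any choice of $\bc^{l-1}$ that gives each sample a value of \eqref{eq:obj} no larger than line~8 does, such as an exact block minimizer.
\end{itemize}
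\end{theorem}

The algorithm uses $Lb$ samples and $O(L^2bm^2)$ arithmetic operations and evaluations of $\sigma$. For $\pm n^{-1/2}$ weights the student has $m=n\,\mathrm{polylog}(n)$ features per block. We have not optimized $b$.

\medskip\noindent{\bf Lower bounds for backprop.}
Take any teacher satisfying Assumption~\ref{as:teacher} and multiply each row of each $W_*^l$ by an independent uniform sign. We call the result a \emph{sign-randomized teacher}. It still satisfies the assumption, and both random examples above are invariant under this operation. The learner knows $G$ and the matrices before randomization, and has unlimited computing power. It \emph{succeeds} if it outputs any function $h$ with
\[
\E_x\|h(x)-y(x)\|^2\le0.9\,\E_x\|y(x)\|^2 .
\]
Put $\varrho=6K^2\sqrt n/(1-\alpha)$. Except with probability $Ce^{-cn}$ over $G$, every label has norm at most $\varrho$. We consider three kinds of access to the data. In each, the learner chooses its queries adaptively.
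\begin{itemize}
\item[(a)] \emph{Transformed labels.} A list of $1$-Lipschitz functions $\psi_1,\dots,\psi_N:\R^{2n}\to[-1,1]$ is fixed before $G$ and the signs are drawn. A query consists of functions $\varphi_k$ with $\E_x\varphi_k(x)^2\le1$. The answer is $\E_x\sum_k\varphi_k(x)\psi_k(y(x))$ plus fresh $N(0,\tau^2)$ noise.
\item[(b)] \emph{Noisy population gradients.} A query is a function $\sum_{i=1}^{2n}\chi_i(x,y_i)$. Each $\chi_i(x,\cdot)$ must be bounded by $R(x)$ and be $R(x)$-Lipschitz on $[-\varrho,\varrho]$, for some $R$ with $\E_xR(x)^2\le1$. The answer is the expectation of the query plus fresh $N(0,\tau^2)$ noise.
\item[(c)] \emph{Noisy single-sample gradients.} A query is a map $g(x,y)$ into a Euclidean space of any dimension. It must be affine in $y$, with $\|g(x,y)\|\le1$ whenever $\|y\|\le\varrho$. The answer is $g(x,y(x))$ at a fresh input $x$, plus fresh $N(0,I)$ noise.
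\end{itemize}

These models contain backprop. For any student $F_\vartheta$ and loss $\sum_i\ell(F_{\vartheta,i}(x),y_i)$, a coordinate of the gradient is the expectation of $\sum_i\partial_\vartheta F_{\vartheta,i}(x)\,\partial_1\ell(F_{\vartheta,i}(x),y_i)$. If $\partial_1\ell$ is Lipschitz in the label, which is what we mean by a smooth loss, this is a query of type (b) after division by its scale. Thus $\tau$ is \emph{relative} noise, and a gradient is not penalized for being small. Straight-through estimators and feedback alignment change only the factor that depends on $x$, so they are covered too. For the squared loss, averaging $b$ answers of type (c) gives a rescaled mini-batch gradient with noise $N(0,I/b)$.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:act} and~\ref{as:teacher} hold, let the teacher be sign-randomized, let $0<\tau\le1$, and put $\Lambda=\min\{L/\log n,\,n\}$. A learner that makes $Q\ge1$ queries succeeds with probability at most
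\[
\text{(a)}\ \ \frac{CNQ}{\tau}\,e^{-c\Lambda},\qquad
\text{(b)}\ \ \frac{Cn^2Q}{\tau}\,e^{-c\Lambda},\qquad
\text{(c)}\ \ CQ\,e^{-c\Lambda/\log n}
\]
in the three models. The probability is over $G$, the signs, the answers and the learner's own randomness.
\end{theorem}

\noindent{\bf The separation.}
At depth $L=\lceil n\log n\rceil$, AM recovers the teacher in polynomial time. With inverse-polynomial $\tau$, backprop needs $e^{\Omega(n)}$ queries in model (b). It needs $e^{\Omega(n/\log n)}$ samples in model (c). The gap is already superpolynomial at $L=\lceil\log^4n\rceil$. At that depth, for Lipschitz or sign activations, labels with polylogarithmically many bits per coordinate suffice for AM.

The gap does not come from giving AM more accurate averages. The matrices averaged in line~6 have Frobenius norm at most $Cm$. Relative noise $\tau=m^{-3}$, or the noise of model (c) with $b=m^6$, therefore adds independent Gaussian entries of standard deviation at most $Cm^{-2}$. Such a perturbation has norm $O(m^{-3/2})$ with probability $1-e^{-cm}$, which Theorem~\ref{thm:upper}(a) allows. The difference is that AM passes each label through the layers it has learned \emph{before} averaging.

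\section{Conclusions}

We have shown that propagating activities can be exponentially more efficient than propagating noisy gradients. On damped reversible networks with known random inner matrices, fixed-point outer weights and accurate labels, a variant of online AM converges globally and exactly at any polynomial depth, also with sign activations. Both theorems rest on the fact that depth keeps different inputs nearly orthogonal. This erases the correlations that backprop needs, and it makes the local regressions of AM well conditioned with small bias in each coefficient. It remains open whether a similar separation holds with unknown inner matrices, with real-valued weights, or with inverse-polynomial label noise.

\appendix
\newpage
\centerline{\bf\Large Supplementary Material}

\section{Proofs}

Lemma~\ref{lem:good} controls the overlaps between trajectories and is used throughout. Theorem~\ref{thm:upper} follows from Lemma~\ref{lem:bias}, whose proof uses Lemma~\ref{lem:chaos}. Theorem~\ref{thm:lower} follows from Lemma~\ref{lem:forget}. We first state the four lemmas and then give the proofs.

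\medskip\noindent{\bf Notation.}
Let $\mathcal H$ be the finite-dimensional space of real functions of $x$, with $\ip{R}{R'}=\E_xR(x)R'(x)$. Expand $\sigma=\sum_{k\ge1}\hat\sigma_kH_k$ in the orthonormal Hermite polynomials. Assumption~\ref{as:act} gives $\hat\sigma_1^2<1$. It also gives $\hat\sigma_k\ne0$ for infinitely many $k$, since a polynomial of linear growth is affine. For unit vectors $u,u'$ with $u\cdot u'=\rho$ and for $g\sim N(0,I)$,
\[
\E H_k(g\cdot u)H_{k'}(g\cdot u')=\delta_{kk'}\rho^k,\qquad
\E\sigma(g\cdot u)\sigma(g\cdot u')=\kappa(\rho):=\sum_k\hat\sigma_k^2\rho^k .
\]
Choose $0<\epsilon_0\le1/100$ so that, with $\epsilon_1=\epsilon_0/(1-\epsilon_0)$, we have $\theta:=(\hat\sigma_1^2+\epsilon_1)/(1-\epsilon_0)<1$. Then
\begin{equation}\label{eq:kappa}
|\kappa(\rho)|\le\theta(1-\epsilon_0)|\rho|\qquad\text{for }|\rho|\le\epsilon_1 .
\end{equation}
This contraction of correlations also underlies the work of \citet{das19} and \citet{agarwal21}.

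Put $q_0=q_1=n$ and $q_{l+1}=\alpha^2q_{l-1}+\|W_*^l\|_F^2$, so that $n/K^2\le q_l\le K^2n/(1-\alpha^2)$. For the teacher's states define $v^l=\bc^l/\sqrt{q_l}$ and $u^l=\bc^l/\|\bc^l\|$. Let $G_0^l$ consist of the first $n$ rows of $G^l$. With $V^l=W_*^l/\sqrt{q_{l+1}}$ and $\alpha_l=\alpha\sqrt{q_{l-1}/q_{l+1}}$, we obtain
\begin{equation}\label{eq:norm}
v^{l+1}=\alpha_lv^{l-1}+V^l\sigma(G_0^lu^l),\qquad
\alpha_l^2+\|V^l\|_F^2=1,\qquad\|V^l\|\le\frac C{\sqrt n},\qquad\alpha_l\le\bar\alpha<1,
\end{equation}
where $\bar\alpha$ is a constant. Row signs do not change $q_l$ or $\alpha_l$.

Let $\mathcal G$ be the event that $\|G^l\|\le3\sqrt m$ and $\|G_0^l\|\le3\sqrt n$ for all $l$. By the standard bound for Gaussian matrices, it fails with probability at most $2Le^{-n/2}$. On $\mathcal G$ we have $\|\phi_l\|\le4K\sqrt m$, and the first $n$ features have norm at most $4K\sqrt n$. Hence, on $\mathcal G$, any network that uses only those features, with weights of norm at most $K$, satisfies
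\begin{equation}\label{eq:bounded}
\|\bc^l\|\le4K^2\sqrt n/(1-\alpha)\quad\text{and}\quad\|y\|\le\varrho\qquad\text{for all inputs and all }l .
\end{equation}

Trajectories $v_1,v_2,\dots$ that share $G$ are \emph{$\epsilon$-good at index $l$} if $|v_i^l\cdot v_j^l-\delta_{ij}|\le\epsilon$ for all $i,j$. A map $u$ from inputs to unit vectors is \emph{spread} if, for independent inputs $x,x'$, the overlap $\rho=u(x)\cdot u(x')$ satisfies $\Pr(|\rho|>2n^{-1/3})\le\exp(-n^{1/4})$. In that case $\E|\rho|^k\le C_kn^{-k/3}$ for each fixed $k$.

\begin{lemma}\label{lem:good}
Consider at most four trajectories of \eqref{eq:norm} that share $G$.
\begin{itemize}
\item[(i)] Suppose that they are $\epsilon$-good at $l-1$ and $l$, where $\epsilon\le\epsilon_0$, and that they use the same $V^l$. Then they are $\epsilon$-good at $l+1$, except with probability $Ce^{-cn\epsilon^2}$ over $G^l$.
\item[(ii)] All the maps $u^1,\dots,u^L$ are spread, except with probability $Ce^{-cn^{1/3}}$ over $G$.
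\item[(iii)] There is a constant $l_0$ such that the following holds for $L>l_0$. Let trajectory $i$ have a uniform input $x_i$ and uniform row signs $\omega_i$ in the first $l_0$ layers, with common weights above. The inputs, the signs and $G$ form three independent groups. Suppose that any two trajectories have either independent signs, or equal signs and independent inputs. Then they are $\epsilon_0$-good at all indices $l\ge l_0$, except with probability $Ce^{-cn}$.
\end{itemize}
\end{lemma}

In the next two lemmas the constants, and the threshold for $n$, may also depend on the fixed integer $D\ge1$ and on the fixed function $p$.

\begin{lemma}\label{lem:chaos}
Let $u$ be spread, let $R\in\mathcal H$, and let $p$ be square integrable with mean zero under $N(0,1)$. For $g\sim N(0,I)$ put $F(g)=\E_x[R(x)p(g\cdot u(x))]$. Then $\|F\|_2\le Cn^{-1/6}\|R\|$, and with probability at least $1-n^{-D}$,
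\[
|F(g)|\le(\log n)^C\|F\|_2+n^{-D}\|R\| .
\]
\end{lemma}

\begin{lemma}\label{lem:bias}
Let $u$ be spread, $R\in\mathcal H$ and $n\le m\le n^{2K+1}$. Let $g_1,\dots,g_m$ be independent standard Gaussian vectors, let $s_j=\sigma(g_j\cdot u)\in\mathcal H$, and let $\Sigma$ be the Gram matrix of the $s_j$. There is a constant $\lambda>0$ such that, with probability at least $1-n^{-D}$, we have $\Sigma\succeq\lambda I$ and the orthogonal projection $\sum_j\beta_js_j$ of $R$ onto their span satisfies
\[
\max_j|\beta_j|\le(\log n)^C\,\|R\|/\sqrt m .
\]
\end{lemma}

\begin{lemma}\label{lem:forget}
Let $L>l_0$, let $\omega$ be uniform row signs in the first $l_0$ layers, and let $y_\omega$ be the resulting label function. Let $\psi:\R^{2n}\to[-1,1]$ be $1$-Lipschitz and not depend on $G$ or $\omega$. Define $T_\psi:\mathcal H\to L^2(\omega)$ by
\[
(T_\psi\varphi)(\omega)=\E_x\big[\varphi(x)\big(\psi(y_\omega(x))-\E_{\omega'}\psi(y_{\omega'}(x))\big)\big].
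\]
Then $\E_G\|T_\psi\|\le Ce^{-c\Lambda}$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:good}}

We begin with one layer, and write $V=V^l$. Fix vectors $v,v'$ of norm at most $2$, unit vectors $u,u'$, and diagonal sign matrices $S,S'$. Put
\[
s=\sigma(G_0^lu),\quad s'=\sigma(G_0^lu'),\quad
v_+=\alpha_lv+SVs,\quad v_+'=\alpha_lv'+S'Vs',\quad M=V^TSS'V .
\]
We claim that, for $0<\eta\le1$,
\begin{equation}\label{eq:step}
\Pr\Big(\big|v_+\cdot v_+'-\alpha_l^2\,v\cdot v'-\kappa(u\cdot u')\tr M\big|>\eta\Big)\le Ce^{-cn\eta^2}.
\end{equation}
Each of the vectors $s$, $s'$ and $s\pm s'$ has independent, centered, sub-Gaussian coordinates. The two cross terms in $v_+\cdot v_+'$ are linear forms with coefficient vectors of norm at most $C/\sqrt n$, so they have tails $2e^{-cn\eta^2}$. The remaining term is $s^TMs'$, whose mean is $\kappa(u\cdot u')\tr M$. Since $M$ is symmetric,
\[
4s^TMs'=(s+s')^TM(s+s')-(s-s')^TM(s-s').
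\]
By the Hanson--Wright inequality \citep{rv13}, each quadratic form deviates from its mean by more than $\eta$ with probability at most $2\exp(-c\min\{\eta^2/\|M\|_F^2,\eta/\|M\|\})$. Both $\|M\|$ and $\|M\|_F^2$ are at most $C/n$. This proves \eqref{eq:step}.

\emph{(i)} Here $S=S'$, so $\tr M=1-\alpha_l^2$. The conditional mean of $\|v_i^{l+1}\|^2$ is within $\alpha_l^2\epsilon$ of $1$. For $i\ne j$ we have $|u_i^l\cdot u_j^l|\le\epsilon/(1-\epsilon_0)$. By \eqref{eq:kappa}, the conditional mean of $v_i^{l+1}\cdot v_j^{l+1}$ has absolute value at most $(\alpha_l^2+(1-\alpha_l^2)\theta)\epsilon$. Apply \eqref{eq:step} with $\eta=(1-\bar\alpha^2)(1-\theta)\epsilon$.

\emph{(ii)} Take $\epsilon=n^{-1/3}$. Two independent inputs are $\epsilon$-good at indices $0$ and $1$ except with probability $4e^{-n\epsilon^2/2}$. By (i) they are $\epsilon$-good at every index, except with probability $CLe^{-cn^{1/3}}$ over $G,x,x'$. Markov's inequality in $G$ gives the claim.

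\emph{(iii)} It suffices to treat two trajectories. For equal signs and independent inputs, argue as in (ii) with $\epsilon=\epsilon_0$. Now let the signs be independent. Part (i), applied to each trajectory alone, keeps both squared norms within $\epsilon_0$ of $1$. In a layer $l\le l_0$, the number $\tr M$ is a sum of $n$ independent signs, weighted by the squared row norms of $V^l$. These weights are at most $C/n$. Hoeffding's inequality and \eqref{eq:step} therefore give, except with probability $Ce^{-cn}$,
\[
|v_1^{l+1}\cdot v_2^{l+1}|\le\bar\alpha^2|v_1^{l-1}\cdot v_2^{l-1}|+(1-\bar\alpha^2)\epsilon_0/2 .
\]
Hence $|v_1^l\cdot v_2^l|\le\bar\alpha^{\,l-1}+\epsilon_0/2$ for $l\le l_0+1$. Choose $l_0$ with $\bar\alpha^{\,l_0-1}\le\epsilon_0/2$. The pair is then $\epsilon_0$-good at $l_0$ and $l_0+1$, and (i) handles the remaining layers. \qed

\subsection{Proof of Lemma~\ref{lem:chaos}}

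Write $p=\sum_{k\ge1}\hat p_kH_k$ and $F_k(g)=\hat p_k\E_x[R(x)H_k(g\cdot u(x))]$. The $F_k$ are mutually orthogonal polynomials of degree at most $k$. By Cauchy--Schwarz,
\[
\|F_k\|_2^2=\hat p_k^2\,\E_{x,x'}[R(x)R(x')\rho^k]\le\hat p_k^2\,\|R\|^2(\E\rho^{2k})^{1/2}.
\]
Since $|\rho|\le1$, it follows that $\|F_{\ge k_0}\|_2^2\le C_{k_0}n^{-k_0/3}\|R\|^2$ for every fixed $k_0$. The case $k_0=1$ is the first claim.

Now take $k_0=12D$. By Chebyshev's inequality, $|F_{\ge k_0}|\le n^{-D}\|R\|$ except with probability $Cn^{-2D}$. Gaussian hypercontractivity gives $\|F_{<k_0}\|_r\le r^{k_0/2}\|F\|_2$ for $r\ge2$. With $r=2D\log n$, Markov's inequality gives $|F_{<k_0}|\le e\,r^{k_0/2}\|F\|_2$ except with probability $n^{-2D}$. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}

Since $m$ is polynomial in $n$, we may apply Lemma~\ref{lem:chaos} with a larger value of $D$ and take union bounds over $j\le m$.

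\emph{Conditioning.} Choose a large constant $k$ with $\hat\sigma_k\ne0$, and let $r_j=H_k(g_j\cdot u)\in\mathcal H$. For $i\ne j$, independence gives
\[
\E\ip{r_i}{s_j}^2=\E[\rho^k\kappa(\rho)]\le\E|\rho|^k,\qquad
\E\ip{r_i}{r_j}^2=\E\rho^{2k}\le\E|\rho|^k .
\]
For $k$ large enough, the sum of these expectations over all $i\ne j$ is at most $n^{-2D-1}$. So, except with probability $n^{-2D}$, the off-diagonal parts of the matrices $(\ip{r_i}{s_j})$ and $(\ip{r_i}{r_j})$ have Frobenius norm at most $n^{-1/2}$.

For the diagonal entries, apply Lemma~\ref{lem:chaos} with the constant function $1$ in place of $R$, first with $p=H_k\sigma-\hat\sigma_k$ and then with $p=H_k^2-1$. This gives $\ip{r_j}{s_j}=\hat\sigma_k+o(1)$ and $\|r_j\|^2=1+o(1)$, uniformly in $j$. Thus every unit vector $w\in\R^m$ satisfies
\[
\Big\langle\sum_jw_jr_j,\sum_jw_js_j\Big\rangle=\hat\sigma_k+o(1),\qquad
\Big\|\sum_jw_jr_j\Big\|=1+o(1).
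\]
Cauchy--Schwarz yields $w^T\Sigma w\ge\lambda:=\hat\sigma_k^2/2$.

\emph{Leaving one feature out.} Let $P_j$ be the orthogonal projection onto the complement of $\operatorname{span}\{s_i:i\ne j\}$. When $\Sigma\succeq\lambda I$,
\begin{equation}\label{eq:loo}
\beta_j=\frac{\ip{P_jR}{s_j}}{\|P_js_j\|^2},\qquad\|P_js_j\|^2\ge\lambda .
\end{equation}
Let $\mathcal K=\E[s_1\otimes s_1]$, an operator of trace $1$, and let $\nu=(\log n)^2/m$. We claim that
\begin{equation}\label{eq:resid}
\|P_j\mathcal KP_j\|\le2\nu\qquad\text{except with probability }8m\,e^{-c(\log n)^2}.
\end{equation}
We use a regularized covariance argument that is standard for random features \citep{bach17}.

Put $\tilde s_i=s_i\mathbf 1\{\|s_i\|^2\le2\}$ and $\tilde{\mathcal K}=\E[\tilde s_1\otimes\tilde s_1]$. Jensen's inequality gives $\E\|s_1\|^4\le C$. Lemma~\ref{lem:chaos}, with $p=\sigma^2-1$, gives $\Pr(\|s_1\|^2>2)\le m^{-3}$. By Cauchy--Schwarz, $\|\mathcal K-\tilde{\mathcal K}\|\le\nu$. Next put
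\[
z_i=(\tilde{\mathcal K}+\nu I)^{-1/2}\tilde s_i,\qquad
\mathcal M=\E[z_i\otimes z_i],\qquad X_i=\mathcal M-z_i\otimes z_i .
\]
Then $\mathcal M\preceq I$, $\tr\mathcal M\le1/\nu$, $X_i\preceq I$ and $\E X_i^2\preceq(2/\nu)\mathcal M$.

The intrinsic matrix Bernstein inequality \citep[Theorem~7.7.1]{tropp15} states the following. If $X_i\preceq I$ are independent, centered and symmetric, and $\sum_i\E X_i^2\preceq\mathcal V$, then for $\eta\ge\|\mathcal V\|^{1/2}+1/3$,
\[
\Pr\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge\eta\Big)\le
\frac{4\tr\mathcal V}{\|\mathcal V\|}\exp\Big(-\frac{\eta^2/2}{\|\mathcal V\|+\eta/3}\Big).
\]
Apply it to the indices $i\ne j$, with $\eta=(m-1)/2$ and $\mathcal V=(2m/\nu)(\mathcal M+e\otimes e)$ for any unit vector $e$. Here $2m/\nu\le\|\mathcal V\|\le4m/\nu$ and $\tr\mathcal V/\|\mathcal V\|\le2m$, so the probability is at most $8me^{-c(\log n)^2}$. Outside this event,
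\[
\tilde{\mathcal K}\preceq\frac2{m-1}\sum_{i\ne j}\tilde s_i\otimes\tilde s_i+\nu I .
\]
Since $P_j\tilde s_i=0$ for $i\ne j$, this proves \eqref{eq:resid}.

Finally, condition on $(g_i)_{i\ne j}$ such that $\|P_j\mathcal KP_j\|\le2\nu$. The numerator in \eqref{eq:loo} is a function $F(g_j)$ as in Lemma~\ref{lem:chaos}, with $p=\sigma$ and
\[
\|F\|_2^2=\ip{P_jR}{\mathcal KP_jR}\le2\nu\|R\|^2 .
\]
That lemma and a union bound over $j$ finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

In this subsection $\bc^l$ denotes a state of the teacher and $\bs a^l=\phi_l(\bc^l)$. For $1\le t\le L$, let $\hat\bc_t^l$ be the states of the network that has the teacher's weights in its top $t-1$ layers and zero weights below. These weights do not depend on $G$ or on the samples. For $l\ge L-t+1$ define
\[
z=\bc^{l+1}-\alpha\hat\bc_t^{l-1},\qquad
\Sigma=\E_x\bs a^l(\bs a^l)^T,\qquad B_*=\E_xz(\bs a^l)^T .
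\]

\emph{Population regression.} By \eqref{eq:net}, $z=W_*^l\bs a^l+R$ with $R=\alpha(\bc^{l-1}-\hat\bc_t^{l-1})$. Fix $x$ and a coordinate $i$, and unroll \eqref{eq:net} for either network. The $i$th coordinate of a state is a number in $[-1,1]$ plus a sum of terms with weights $1,\alpha,\alpha^2,\dots$. Each term is the inner product of a row of norm at most $K$ with a feature vector. Given the matrices $G^{l'}$ of the earlier layers, that vector has independent, centered, sub-Gaussian coordinates. Hence $R_i(x)$ is sub-Gaussian in $G$ with a constant parameter. By Jensen's inequality,
\[
\E_G\exp(c\|R_i\|^2)\le\E_x\E_G\exp(cR_i(x)^2)\le2 ,
\]
so $\|R_i\|\le\log n$ except with probability $2e^{-c(\log n)^2}$.

Both $R$ and $u^l$ are determined by $G^1,\dots,G^{l-1}$, and $u^l$ is spread by Lemma~\ref{lem:good}(ii). We may therefore apply Lemma~\ref{lem:bias} to the rows of $G^l$, with $D=\lceil2K\rceil+3$. Its condition $m\le n^{2K+1}$ holds for large $n$, whatever the value of $C_0$. There are at most $nL^2$ triples $(t,l,i)$. So, with probability $1-O(n^{-2})$, for all $t$ and $l$ we have $\Sigma\succeq\lambda I$, and $\tilde W=B_*\Sigma^{-1}$ satisfies
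\begin{equation}\label{eq:pop}
\max_{i,j}|\tilde W_{ij}-(W_*^l)_{ij}|\le(\log n)^{C+1}/\sqrt m\le\Delta/4 .
\end{equation}
The last inequality holds with $C_0=2C+3$. Fix such a $G$ that also lies in $\mathcal G$. By \eqref{eq:bounded}, $\|z\|\le C\sqrt n$. Since $\tilde W\bs a^l$ is an orthogonal projection of $z$, we get $\lambda\|\tilde W\|_F^2\le\E_x\|z\|^2\le Cn$.

\emph{Sampling.} Let $A_0$ and $B_0$ be the averages of $\bs a^l(\bs a^l)^T$ and $z(\bs a^l)^T$ over mini-batch $t$. Each summand has Frobenius norm at most $Cm$. So the expected Frobenius distances of $A_0$ and $B_0$ from $\Sigma$ and $B_*$ are at most $Cm/\sqrt b\le Cm^{-3/2}$. By the bounded differences inequality, both distances are at most $1/m$, except with probability $2e^{-cb/m^4}\le2e^{-cm}$. Assume this for all $t$ and $l$.

Let $A$ and $B$ be any matrices within $2/m$ of $A_0$ and $B_0$ in operator norm. Then $\|A^{-1}\|\le2/\lambda$, and
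\[
\|BA^{-1}-\tilde W\|=\big\|\big[(B-B_*)-\tilde W(A-\Sigma)\big]A^{-1}\big\|
\le\frac{C\sqrt n}m\le\frac C{\sqrt m}<\frac\Delta4 .
\]
Together with \eqref{eq:pop}, this shows that $BA^{-1}$ rounds to $W_*^l$.

\emph{Part (a).} We show by induction that, when mini-batch $t$ starts, the top $t-1$ layers are correct and the others are zero. This is true for $t=1$. If it holds for $t$, the forward pass computes the states $\hat\bc_t^l$. When the sweep reaches $l=L$, the codes at $l+1$ and $l$ are the teacher's, and the code at $l-1$ is $\hat\bc_t^{l-1}$. Line~6 thus computes $A_0$ and $B_0$, up to the permitted perturbation, and line~7 returns $W_*^l$. Line~8 then gives the teacher's state at $l-1$. For $l\le2$ that state is part of the input and needs no update. The same situation now holds one layer lower, and so on down to $l=L-t+1$. This completes the induction.

\emph{Part (b).} By Lemma~\ref{lem:good}(i), all teacher states of all $Lb$ samples have norm at least $c\sqrt n$, except with probability $Ce^{-cn}$. For a fixed sample, each entry of $G^lu^l$ is standard Gaussian. So all these entries exceed $n^{-C}$ in absolute value, except with probability $n^{-2}$.

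Let $e_l$ be the distance between the teacher's state and the code at $l$ produced by the sweep. The corresponding unit vectors differ by at most $2e_l/\|\bc^l\|\le Ce_l/\sqrt n$. If $\sigma$ is Lipschitz, the first $n$ features change by at most $Ce_l$ in norm, and all $m$ features change by at most $C\sqrt m\,e_l$. If $\sigma$ is the sign function, no feature changes as long as $e_l$ is below a fixed inverse power of $n$.

Let $\delta$ bound the errors in the labels and the code steps. As long as the weight steps are correct and $e_l$ is that small,
\[
e_{l-1}\le(e_{l+1}+Ce_l)/\alpha+\delta,\qquad\text{and so}\qquad e_{l-1}\le C^L\delta .
\]
For $\delta=C^{-L}n^{-C}$ with a sufficiently large constant, the code errors stay in the required range and change $A$ and $B$ by at most $1/m$. The induction in part (a) therefore goes through.

Finally, consider finite $\mu$. At the point given by line~8, term $l$ of \eqref{eq:obj} vanishes. By \eqref{eq:bounded} and the bound on the code errors, the other two terms that contain this code total at most $Cn\mu_{l-1}$. Any point that does at least as well therefore lies within $\alpha^{-1}\sqrt{Cn/\mu}$ of it. This is at most $\delta$ when $\mu\ge C^Ln^C$ for a large enough constant. \qed

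\subsection{Proof of Lemma~\ref{lem:forget}}

\emph{Reduction to four trajectories.} Write $p(x,\omega)=\psi(y_\omega(x))$. The operator $T_\psi^*T_\psi$ has kernel $\operatorname{Cov}_\omega(p(x,\omega),p(x',\omega))$. Bounding its operator norm by its Hilbert--Schmidt norm and expanding the square, we get
\begin{equation}\label{eq:four}
\E_G\|T_\psi\|^4\le I_{1122}-2I_{1123}+I_{1234},\qquad
I_{ijkr}=\E\big[p(x,\omega_i)p(x',\omega_j)p(x,\omega_k)p(x',\omega_r)\big].
\end{equation}
Here $G,x,x',\omega_1,\dots,\omega_4$ are independent. In each of the three terms, the four trajectories satisfy the hypothesis of Lemma~\ref{lem:good}(iii).

Above layer $l_0$ all trajectories use the same weights. So $Z^l=(v_i^{l-1},v_i^l)_{i\le4}$ is a Markov chain whose transition kernels are the same for all three terms. Call a state \emph{good} if it is $\epsilon_0$-good at both of its indices. Let $\Psi(Z^{L+1})$ be the product of the four values of $\psi$. We will prove that, for any two good states $Z$ and $\tilde Z$,
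\begin{equation}\label{eq:mix}
\big|\E[\Psi\mid Z^{l_0+1}=Z]-\E[\Psi\mid Z^{l_0+1}=\tilde Z]\big|\le Ce^{-c\Lambda}.
\end{equation}
The coefficients in \eqref{eq:four} sum to zero. Hence \eqref{eq:mix} and Lemma~\ref{lem:good}(iii) give $\E_G\|T_\psi\|^4\le Ce^{-c\Lambda}$, which implies the lemma. Our proof of \eqref{eq:mix} follows the asymptotic coupling method of \citet{hairer11}.

\emph{A regularized chain.} Given $Z^l$, the rows of the $n\times4$ matrix $(G_0^lu_i^l)_{i\le4}$ are independent $N(0,\Gamma)$ vectors, with $\Gamma_{ij}=u_i^l\cdot u_j^l$. We call this matrix the \emph{innovation}. Modify the chain by drawing the innovation with $\Gamma_{ii}=1$ and
\[
\Gamma_{ij}=\operatorname{clip}_{[-\epsilon_1,\epsilon_1]}\frac{v_i^l\cdot v_j^l}{\mathsf n(v_i^l)\,\mathsf n(v_j^l)}\quad(i\ne j),\qquad
\mathsf n(v)=\max\{\|v\|,\sqrt{1-\epsilon_0}\}.
\]
Nothing changes at good states. By Lemma~\ref{lem:good}(i), the original and modified chains can be coupled from a good start so that they agree and stay good, except with probability $Ce^{-cn}$. It thus suffices to prove \eqref{eq:mix} for the modified chain. Its covariance matrices have eigenvalues in $[1/2,3/2]$. The Kullback--Leibler (KL) divergence between two innovation laws is therefore at most $Cn\|\Gamma-\tilde\Gamma\|_F^2$.

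\emph{Second moments.} Start from a state whose vectors have norms bounded by a constant. Given the past, each feature vector has mean zero and identity covariance. By \eqref{eq:norm}, $\E\|v_i^{l+1}\|^2=\alpha_l^2\E\|v_i^{l-1}\|^2+1-\alpha_l^2$, so these moments stay bounded.

Fix $i\ne j$ and put $o_l=v_i^l\cdot v_j^l$. The conditional mean of $o_{l+1}$ is $\alpha_l^2o_{l-1}+(1-\alpha_l^2)\kappa(\Gamma_{ij})$, and $|\kappa(\Gamma_{ij})|\le\theta|o_l|$ by \eqref{eq:kappa}. The decomposition used for \eqref{eq:step} bounds the conditional variance by $C(1+\|v_i^{l-1}\|^2+\|v_j^{l-1}\|^2)/n$. By convexity,
\begin{equation}\label{eq:drift}
\E o_{l+1}^2\le\alpha_l^2\E o_{l-1}^2+(1-\alpha_l^2)\theta^2\E o_l^2+\frac Cn
\le(1-c)\max\{\E o_{l-1}^2,\E o_l^2\}+\frac Cn .
\end{equation}
Call a state \emph{tight} if its vectors have norm at most $C_1$ and its overlaps $o$, at both indices, are at most $C_1/\sqrt n$ in absolute value. By \eqref{eq:drift} and Markov's inequality, we can fix $C_1$ and $J_1=O(\log n)$ with the following property. From any state with norms at most $2$, the chain is tight after $J_1$ steps with probability at least $1/2$. From a tight state, \eqref{eq:drift} gives $\E o_l^2\le C/n$ at all later times.

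\emph{The cost of sharing innovations.} Run the chain from $Z$, and feed the same innovations into the recursion started at $\tilde Z$. After $k\ge0$ steps, the newest vectors in the two copies have the form
\begin{equation}\label{eq:shadow}
v_i=\gamma_kw_i+\xi_i,\qquad\tilde v_i=\gamma_k\tilde w_i+\xi_i,\qquad0\le\gamma_k\le\bar\alpha^{k/2}.
\end{equation}
Here $w_i$ and $\tilde w_i$ are corresponding vectors of $Z$ and $\tilde Z$, and $\xi_i$ is a geometrically weighted sum of martingale increments. By \eqref{eq:norm}, $\E(w\cdot\xi_i)^2\le C\|w\|^2/n$ for every fixed $w$. Let $\Gamma^k$ and $\tilde\Gamma^k$ be the covariances computed from the two copies. The chain rule bounds the KL divergence between the laws of the innovation sequences from $Z$ and from $\tilde Z$, over any horizon, by
\begin{equation}\label{eq:kl}
Cn\sum_{k\ge0}\E\|\Gamma^k-\tilde\Gamma^k\|_F^2 .
\end{equation}
The expectation is under the chain started at $Z$. We estimate \eqref{eq:kl} in two ways.

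First, the map $v\mapsto v/\mathsf n(v)$ is Lipschitz and bounded. So \eqref{eq:kl} is at most $Cn\|Z-\tilde Z\|^2$. By Pinsker's inequality, the two innovation sequences can be coupled to agree except with probability $C\sqrt n\|Z-\tilde Z\|$.

Second, suppose that both $Z$ and $\tilde Z$ are tight. From \eqref{eq:shadow},
\[
\tilde v_i\cdot\tilde v_j-v_i\cdot v_j
=\gamma_k^2(\tilde w_i\cdot\tilde w_j-w_i\cdot w_j)
+\gamma_k(\tilde w_i-w_i)\cdot\xi_j+\gamma_k\,\xi_i\cdot(\tilde w_j-w_j).
\]
For $i\ne j$ this has second moment at most $C\gamma_k^2/n$. The function $\mathsf n$ is bounded below, and $|\mathsf n(v_i)-\mathsf n(\tilde v_i)|\le C\gamma_k$. Hence
\[
|\Gamma_{ij}^k-\tilde\Gamma_{ij}^k|\le C|\tilde v_i\cdot\tilde v_j-v_i\cdot v_j|+C\gamma_k|v_i\cdot v_j| .
\]
It follows that $\E\|\Gamma^k-\tilde\Gamma^k\|_F^2\le C\gamma_k^2/n$, and so \eqref{eq:kl} is at most a constant. The Bretagnolle--Huber inequality $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ gives a coupling in which the two innovation sequences agree with probability at least $c$.

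\emph{Contraction.} Let $d(Z,\tilde Z)=\min\{1,n\|Z-\tilde Z\|\}$. Choose $J_2=O(\log n)$ so that $J_2$ or more shared innovations shrink $\|Z-\tilde Z\|$ by a factor of at least $n^2$. Take two states with norms at most $2$, at distance $d$. We couple their next $J=J_1+J_2$ steps, and write $d'$ for the distance afterward.
\begin{itemize}
\item If $d<1$, use the first coupling for all $J$ steps. Then $\E d'\le Cd/\sqrt n+d/n^2\le d/2$.
\item If $d=1$, run the chains independently for $J_1$ steps. With probability at least $1/4$ both are tight. In that case use the second coupling for $J_2$ steps, and otherwise continue independently. If the innovations agree, then $d'\le C/n$. So $\E d'\le1-c$.
\end{itemize}
In both cases $\E d'\le(1-c)d$. If a norm exceeds $2$ at the start of a block, run that block independently. From good initial states this ever happens with probability at most $Ce^{-cn}$. Using the last $\lfloor(L-l_0)/J\rfloor$ complete blocks, we obtain
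\[
\E\,d(Z^{L+1},\tilde Z^{L+1})\le(1-c)^{\lfloor(L-l_0)/J\rfloor}+Ce^{-cn}\le Ce^{-c\Lambda}.
\]
The function $\Psi$ is bounded by $1$ and is $C\sqrt n$-Lipschitz, so its increments are at most $2d$. This proves \eqref{eq:mix}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

If $L\le l_0$, the bounds are trivial for large $C$. Otherwise, condition on the signs above layer $l_0$ and reveal them to the learner. Only $\omega$ remains hidden. As in earlier bounds for gradient methods \citep{sss17,abbe20}, we compare the true run with a \emph{reference run} whose answers do not depend on $\omega$.

\emph{The reference run fails.} Its output $h$ is independent of $\omega$ given $G$. Let $\pi$ be the probability over $\omega$ that $h$ succeeds, given $G$ and $h$. Then $\E\pi^{20}$ is the probability that $h$ succeeds for $20$ independent copies of $\omega$. Call their label functions $y_1,\dots,y_{20}$, and let $Y=q_L+q_{L+1}$.

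By Lemma~\ref{lem:good}(iii) and Markov's inequality, with probability $1-Ce^{-cn}$ each pair of copies is $\epsilon_0$-good at $L$ and $L+1$ on all but an $e^{-cn}$ fraction of inputs. On $\mathcal G$, the bound \eqref{eq:bounded} controls the other inputs. So, with probability $1-Ce^{-cn}$,
\[
|\E_x\,y_i(x)\cdot y_j(x)-\delta_{ij}Y|\le2\epsilon_0Y\qquad\text{for all }i,j .
\]
On this event the mean $\bar y$ of the $20$ functions satisfies $\E_x\|\bar y\|^2\le(1/20+2\epsilon_0)Y\le0.07\,Y$. For every $h$,
\[
\frac1{20}\sum_i\E_x\|h-y_i\|^2\ge\frac1{20}\sum_i\E_x\|y_i\|^2-\E_x\|\bar y\|^2 .
\]
Success for all copies would thus force $\E_x\|\bar y\|^2\ge0.1(1-2\epsilon_0)Y\ge0.098\,Y$, a contradiction. Therefore $\E\pi\le(\E\pi^{20})^{1/20}\le Ce^{-cn}$.

\emph{Comparing the runs.} Suppose that, for every permitted query, the total variation distance between the true and reference answers has average over $\omega$ at most $\varepsilon(G)$. Couple the two runs one query at a time. The reference queries are independent of $\omega$ given $G$, so the runs differ with probability at most $Q\varepsilon(G)$. The true run therefore succeeds with probability at most
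\begin{equation}\label{eq:hybrid}
Q\,\E_G[\varepsilon(G)\mathbf 1_{\mathcal G}]+Ce^{-cn}.
\end{equation}
It remains to choose the reference answers and bound $\varepsilon(G)$ on $\mathcal G$.

\emph{Model (a).} The reference answer is the expectation of the query, averaged over $\omega$, plus the same Gaussian noise. The two means differ by $\sum_k(T_{\psi_k}\varphi_k)(\omega)$. The total variation distance between two Gaussians of variance $\tau^2$ is at most the difference of their means divided by $\tau$. So we may take $\varepsilon(G)=\tau^{-1}\sum_k\|T_{\psi_k}\|$. Lemma~\ref{lem:forget} and \eqref{eq:hybrid} give the first bound.

\emph{Model (b).} Fix $\zeta\in(0,1]$ and a uniform grid $(t_k)$ on $[-\varrho,\varrho]$ with $\lceil2\varrho/\zeta\rceil$ intervals. The piecewise linear interpolant of $\chi_i(x,\cdot)$ is a linear combination of the constant $1$ and the ramps
\[
y\mapsto\min\{\max\{y_i-t_k,0\},\,t_{k+1}-t_k\}.
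\]
Its coefficients are at most $R(x)$ in absolute value, and its error is at most $\zeta R(x)$. Hence, on $\mathcal G$, every query of type (b) has expectation within $2n\zeta$ of a query of type (a), for one fixed list of size $N\le Cn^2/\zeta$. Use the reference answer of that query. Then
\[
\E_G[\varepsilon(G)\mathbf 1_{\mathcal G}]\le\tau^{-1}\big(2n\zeta+Cn^2\zeta^{-1}e^{-c\Lambda}\big).
\]
Choosing $\zeta=e^{-c\Lambda/2}$ gives the second bound.

\emph{Model (c).} Write $g_\omega(x)=g(x,y_\omega(x))$, which has norm at most $1$ on $\mathcal G$. With respect to $N(0,I)$, the true answer has density
\[
p_\omega(\xi)=\E_x\exp\big(\xi\cdot g_\omega(x)-\|g_\omega(x)\|^2/2\big).
\]
Let the reference answer have density $\bar p=\E_\omega p_\omega$. The Gaussian inner product of two such exponentials, with vectors $g$ and $g'$, is $e^{g\cdot g'}$. Expanding it in a power series gives
\[
\|p_\omega-\bar p\|_2^2=\sum_{k\ge1}\frac{\|M_k(\omega)\|^2}{k!},\qquad
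M_k(\omega)=\E_xg_\omega^{\otimes k}-\E_{\omega'}\E_xg_{\omega'}^{\otimes k},
\]
where tensors carry the Euclidean norm. The total variation distance is thus at most $\sum_k\|M_k\|/\sqrt{k!}$, and $\|M_k\|\le2$ for all $k$.

Put $\psi_0=1$ and $\psi_i(y)=\operatorname{clip}_{[-1,1]}(y_i/\varrho)$. For $\|y\|\le\varrho$ we can write $g(x,y)=\sum_{i=0}^{2n}g_i(x)\psi_i(y)$. Evaluating at $y=0$ and $y=\pm\varrho e_i$ shows that $\|g_i(x)\|\le1$. So $g^{\otimes k}$ is a sum over $I\in\{0,\dots,2n\}^k$ of terms $g_I(x)\psi_I(y)$, where $\|g_I\|\le1$ and $\psi_I$ is the corresponding product. Each function $\psi_I/k$ satisfies the hypotheses of Lemma~\ref{lem:forget}. Applying $T_{\psi_I/k}$ to each coordinate of $g_I$ gives $\E_\omega\|M_k\|\le k\sum_I\|T_{\psi_I/k}\|$. For any integer $k_0\ge0$ we may therefore take
\[
\varepsilon(G)=\sum_{1\le k\le k_0}k\sum_{I\in\{0,\dots,2n\}^k}\|T_{\psi_I/k}\|+\sum_{k>k_0}\frac2{\sqrt{k!}} .
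\]
This does not depend on the query, and its mean is at most $Ck_0^2(2n+1)^{k_0}e^{-c\Lambda}+Ce^{-k_0}$. Take $k_0=\lfloor c'\Lambda/\log n\rfloor$ with a small constant $c'$. Then \eqref{eq:hybrid} gives the third bound. \qed

\end{document}
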